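# A short proof of local asymptotic normality for spherical location under high concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Verdebout (2020) proved that rotationally symmetric location models on the sphere are locally asymptotically normal when the concentration diverges with the sample size. We give a short, self-contained proof of their theorem. A reflection of the sphere and the inequality $e^x\ge 1+x$ reduce the likelihood expansion to an upper bound on a single number, the Kullback–Leibler divergence. This makes one of their two likelihood assumptions unnecessary, and shows that the remainder vanishes in mean. For their running example $f(z)=\exp(z^b)$, the argument removes the growth restriction on the concentration when $b>1/2$. It also reaches $b\le1/2$, where the Fisher information is infinite.

*MSC:* Primary 62E20; secondary 62F05, 62F12.

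*Keywords:* Directional statistics, high concentration, Kullback–Leibler divergence, local asymptotic normality.

## 1. Introduction

Observations that record a direction take their values in the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$. In many applications, such as paleomagnetism, they cluster tightly around one point; see Mardia and Jupp (2000). A standard model gives them a density proportional to $\mathbf x\mapsto f(\kappa\,\mathbf x'\boldsymbol\theta)$, with location $\boldsymbol\theta\in\mathcal S^{p-1}$, concentration $\kappa>0$ and monotone angular function $f$. The choice $f=\exp$ yields the Fisher–von Mises–Langevin (FvML) distributions.

Inference on $\boldsymbol\theta$ has been studied in several asymptotic scenarios. Watson (1984) let $\kappa\to\infty$ in the FvML model, with the sample size $n$ fixed. For fixed $\kappa$, Ley, Swan, Thiam and Verdebout (2013) derived *local asymptotic normality (LAN)* from quadratic mean differentiability. Paindaveine and Verdebout (2017) treated $\kappa_n\to0$. The scenario where $n$ and $\kappa_n$ both diverge is due to Paindaveine and Verdebout (2020), hereafter PV. Their main result, Theorem 5.1, is a LAN property whose rate depends on $f$. They deduce from it that the spherical mean and the Watson and Wald tests are optimal.

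To the best of our knowledge, theirs is the only proof of this result. It has three stages:

- (i) The normalizing constant is expanded, and so is the variance of $\mathbf X'\boldsymbol\theta$, through a double integral split into three parts.
- (ii) A central limit theorem is proved for the sample mean, standardized by the fourth root of that variance.
- (iii) The log-likelihood ratio is approximated by the score, and the score by a linear statistic. Each of these approximations requires its own assumption.

In this paper, we replace (i)–(ii) with one Laplace integral, and (iii) with a comparison of two expectations. If ${\rm E}[e^{R_n}]\to1$ and $\liminf{\rm E}[R_n]\ge0$, then the nonnegative variable $e^{R_n}-1-R_n$ has vanishing mean, which forces $R_n\to0$. We apply this to the LAN remainder, slightly modified. Its exponential mean is computed by symmetry, so that only a one-sided bound on its mean is left to prove. Neither the variance of $\mathbf X'\boldsymbol\theta$ nor that of the score appears.

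The underlying principle is the near-equality case of the information inequality (Kullback, 1959). The device of replacing $e^x$ by $1+x+x^2/2$ to avoid exponential moments is borrowed from Catoni (2012). From PV we keep the change of variables in the Laplace integral and the reading of condition (4.2) below as an expectation. None of their results is assumed.

Section 2 sets the notation and states our only lemma. Section 3 recovers from it the limit theorems of PV for estimation and testing. Section 4 contains the main theorem and its application to the running example, and Section 5 is a wrap up. Proofs are in the appendix, where **Sections A.1 and A.3 form the complete proof of the main theorem**.

## 2. High concentration

Fix $p\ge2$, $\boldsymbol\theta\in\mathcal S^{p-1}$ and a positive sequence $\kappa_n\to\infty$. Under ${\rm P}^{(n)}_{\boldsymbol\theta}$, the observations $\mathbf X_1,\dots,\mathbf X_n$ are independent, with density proportional to $f(\kappa_n\mathbf x'\boldsymbol\theta)$ with respect to surface area. Expectations and stochastic limits refer to ${\rm P}^{(n)}_{\boldsymbol\theta}$ unless stated otherwise, and $n$ is always large.

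Put $\boldsymbol\Gamma_{\boldsymbol\theta}:=\mathbf I_p-\boldsymbol\theta\boldsymbol\theta'$, $u_i:=\mathbf X_i'\boldsymbol\theta$ and $a:=(p-3)/2$. By rotational symmetry, $\boldsymbol\Gamma_{\boldsymbol\theta}\mathbf X_i=(1-u_i^2)^{1/2}\mathbf S_i$, where $\mathbf S_i$ is uniform on the unit sphere of $\boldsymbol\theta^\perp$ and independent of $u_i$. The density of $u_i$ on $[-1,1]$ is $c_n(1-s^2)^af(\kappa_ns)$, where $c_n$ is a normalizing constant.

Write $\varphi_f:=f'/f$ and $\psi(z):=z\varphi_f(z)$. The class $\mathcal F$ of PV consists of the non-decreasing functions $f:\mathbb R\to[0,\infty)$, increasing on $[0,\infty)$, that have the following two properties. First, for some $M>0$, $f$ is differentiable on $(M,\infty)$, and $\psi$ is non-decreasing and unbounded there. Second, for all $\xi,\zeta>-1$, as $\kappa\to\infty$,
$$
\int_{-1}^1(1-s)^\xi(1+s)^\zeta\Big|\frac{f(\kappa s)}{f(\kappa)}-e^{-(1-s)\psi(\kappa)}\Big|\,ds=o\big(\psi(\kappa)^{-\xi-1}\big).\tag{2.1}
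$$

With $\bar{\mathbf X}$ the sample mean, let
$$
\lambda_n:=\psi(\kappa_n),\qquad \nu_n:=\frac1{\sqrt{n\lambda_n}},\qquad \mathbf Y_i:=\sqrt{\lambda_n}\,\boldsymbol\Gamma_{\boldsymbol\theta}\mathbf X_i,\qquad
\boldsymbol\Delta_n:=\nu_n^{-1}\boldsymbol\Gamma_{\boldsymbol\theta}\bar{\mathbf X}=\frac1{\sqrt n}\sum_{i=1}^n\mathbf Y_i .
$$

**Lemma 2.1.** *Let $f\in\mathcal F$. Then $c_nf(\kappa_n)=O(\lambda_n^{(p-1)/2})$ and*
$$
{\rm E}[u_1]\to1,\qquad {\rm E}[\mathbf Y_1\,|\,u_1]=\mathbf 0,\qquad {\rm E}[\mathbf Y_1\mathbf Y_1']\to\boldsymbol\Gamma_{\boldsymbol\theta},\qquad {\rm E}\|\mathbf Y_1\|^4=O(1).
$$
*Consequently, $\boldsymbol\Delta_n\stackrel{\mathcal D}{\to}\mathcal N(\mathbf 0,\boldsymbol\Gamma_{\boldsymbol\theta})$.*

By *local alternatives*, we mean locations $\boldsymbol\theta_n=\boldsymbol\theta+\nu_n\boldsymbol\tau_n\in\mathcal S^{p-1}$ with $t_n:=\|\boldsymbol\tau_n\|$ bounded. Since $\|\boldsymbol\theta_n\|=1$, they satisfy
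$$
\boldsymbol\tau_n'\boldsymbol\theta=-\tfrac12\nu_nt_n^2,\qquad \boldsymbol\tau_n'\boldsymbol\Gamma_{\boldsymbol\theta}\boldsymbol\tau_n=t_n^2\big(1-\tfrac14\nu_n^2t_n^2\big).\tag{2.2}
$$
We denote by $\mathbf O_n$ the reflection in the hyperplane $\boldsymbol\tau_n^\perp$ (the identity if $\boldsymbol\tau_n=\mathbf 0$). It exchanges $\boldsymbol\theta$ and $\boldsymbol\theta_n$, hence also the corresponding distributions.

## 3. Point estimation and hypothesis testing

Let $\hat{\boldsymbol\theta}_n:=\bar{\mathbf X}/\|\bar{\mathbf X}\|$ be the spherical mean, and put $\sigma_n^2(\boldsymbol\vartheta):=1-n^{-1}\sum_i(\mathbf X_i'\boldsymbol\vartheta)^2$. The Watson and Wald statistics for a null location $\boldsymbol\vartheta$ can be written as
$$
W_n(\boldsymbol\vartheta):=\frac{n(p-1)\|\boldsymbol\Gamma_{\boldsymbol\vartheta}\bar{\mathbf X}\|^2}{\sigma_n^2(\boldsymbol\vartheta)}
\quad\text{and}\quad
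S_n(\boldsymbol\vartheta):=(\boldsymbol\vartheta'\hat{\boldsymbol\theta}_n)^2\,W_n(\boldsymbol\vartheta).
$$
The next result gathers Theorems 3.1–3.3 and 4.1 of PV. It follows directly from Lemma 2.1, without their second-order delta method, and is not needed for the main theorem.

**Theorem 3.1.** *Let $f\in\mathcal F$.*

*(i) We have $\nu_n^{-1}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)=\boldsymbol\Delta_n+o_{\rm P}(1)$. Both $n\lambda_n(1-(\boldsymbol\theta'\hat{\boldsymbol\theta}_n)^2)$ and $2n\lambda_n(1-\boldsymbol\theta'\hat{\boldsymbol\theta}_n)$ are asymptotically $\chi^2_{p-1}$.*

*(ii) We have $\lambda_n\sigma_n^2(\hat{\boldsymbol\theta}_n)=p-1+o_{\rm P}(1)$, so that $(p-1)/\sigma_n^2(\hat{\boldsymbol\theta}_n)$ may replace $\lambda_n$ in (i).*

*(iii) Under local alternatives ${\rm P}^{(n)}_{\boldsymbol\theta_n}$ with $\boldsymbol\tau_n\to\boldsymbol\tau$, the null case included, $W_n(\boldsymbol\theta)=S_n(\boldsymbol\theta)+o_{\rm P}(1)\stackrel{\mathcal D}{\to}\chi^2_{p-1}(\|\boldsymbol\tau\|^2)$.*

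## 4. Local asymptotic normality

PV prove LAN for the class $\mathcal F_{\rm LAN}(p,\kappa_n,t_n)$ of those $f\in\mathcal F$ that meet two further conditions. The first is that, as $\kappa\to\infty$,
$$
\int_{-1}^1\big(\varphi_f(\kappa s)-\varphi_f(\kappa)\big)^2(1-s^2)^a\frac{f(\kappa s)}{f(\kappa)}\,ds=o\big(\kappa^{-(p+1)/2}\varphi_f(\kappa)^{-a}\big).\tag{4.1}
$$
To state the second, let $\rho(z,h):=\log f(z+h)-\log f(z)-h\varphi_f(z)$ and
$$
h_n^\pm(s,w):=-\tfrac12\kappa_n\nu_n^2t_n^2s\pm\kappa_n\nu_nt_n\big\{(1-\tfrac14\nu_n^2t_n^2)(1-s^2)w\big\}^{1/2}.
$$
Let $G_p$ be the law of a squared coordinate of a uniform vector on $\mathcal S^{p-2}$. This is ${\rm Beta}(\frac12,\frac{p-2}2)$ if $p\ge3$ and the unit mass at $1$ if $p=2$. The second condition is that, for both signs,
$$
\int_{-1}^1\!\int_0^1\big|\rho\big(\kappa_ns,h_n^\pm(s,w)\big)\big|\,(1-s^2)^a\frac{f(\kappa_ns)}{f(\kappa_n)}\,dG_p(w)\,ds=o\big(n^{-1}\lambda_n^{-(p-1)/2}\big).\tag{4.2}
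$$

These conditions involve $\log f$ on the whole line, so we take $f>0$ from now on. Nothing is lost: if $f$ had a zero and $\boldsymbol\tau_n\neq\mathbf 0$, the two supports would be distinct caps of equal area, and an integral in (4.2) would be infinite. The derivative $f'$ exists almost everywhere by monotonicity, and absolute continuity is not assumed.

We can now state the main theorem. It contains Theorem 5.1 of PV and makes no use of (4.1).

**Theorem 4.1.** *Fix $p\ge2$, $\boldsymbol\theta\in\mathcal S^{p-1}$, a positive $f\in\mathcal F$ and any sequence $\kappa_n\to\infty$. Let $\boldsymbol\theta_n=\boldsymbol\theta+\nu_n\boldsymbol\tau_n$ be local alternatives, and put $\Lambda_n:=\log(d{\rm P}^{(n)}_{\boldsymbol\theta_n}/d{\rm P}^{(n)}_{\boldsymbol\theta})$. If (4.2) holds, in particular if $f\in\mathcal F_{\rm LAN}(p,\kappa_n,\|\boldsymbol\tau_n\|)$, then*
$$
{\rm E}\Big|\Lambda_n-\boldsymbol\tau_n'\boldsymbol\Delta_n+\tfrac12\boldsymbol\tau_n'\boldsymbol\Gamma_{\boldsymbol\theta}\boldsymbol\tau_n\Big|\to0,\tag{4.3}
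$$
*where $\boldsymbol\Delta_n\stackrel{\mathcal D}{\to}\mathcal N(\mathbf 0,\boldsymbol\Gamma_{\boldsymbol\theta})$. With or without (4.2), the expansion (4.3) holds if and only if the Kullback–Leibler divergence $K_n:=-{\rm E}[\Lambda_n]$ satisfies*
$$
K_n\le\tfrac12t_n^2+o(1).\tag{4.4}
$$

The criterion (4.4) can also be checked directly. Consider the running example of PV, namely $f_b(z):=\exp(z^b)$ with $z^b:={\rm sgn}(z)|z|^b$.

**Proposition 4.1.** *For every $b>0$, $f_b$ belongs to $\mathcal F$. It satisfies (4.4), hence (4.3), for all local alternatives as soon as*
$$
\liminf_{n\to\infty}\frac{\kappa_n^b}{\log n}>\frac12-b .
$$
*In particular, no restriction on the rate of $\kappa_n$ is needed if $b>1/2$.*

Proposition 5.1 of PV covers $b\ge1$, and covers $b\in(\frac12,1)$ when $\kappa_n^b$ exceeds a suitable multiple of $\log n$. For $b\le\frac12$, the function $\varphi_{f_b}(z)=b|z|^{b-1}$ is not square integrable at zero, so the Fisher information is infinite and (4.1) fails. Proposition 4.1 gives LAN there too. It applies, for instance, to the case $b=\frac12$, $\kappa_n\in\{\sqrt n,n\}$ used in the simulations of PV.

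## 5. Wrap up

For positive $f\in\mathcal F$, identity (A.3) below shows that $K_n$ is asymptotically at least the Gaussian value $t_n^2/2$. The LAN expansion holds in mean exactly when this value is attained, and the only role of (4.2) is to supply the matching upper bound. PV derive their optimality statements from LAN and the results in Theorem 3.1, so these statements extend to the models covered here. We do not claim that (4.4) is necessary for the weaker expansion in probability.

## Appendix A: Proofs

We drop the index $n$ from $\kappa_n,\lambda_n,\nu_n$ and $t_n$, and we drop the index $i$ when considering a single observation. The letter $C$ denotes constants that do not depend on $n$.

### A.1. Proof of Lemma 2.1

For $\xi,\zeta>-1$, let
$$
J(\xi,\zeta):=\int_{-1}^1(1-s)^\xi(1+s)^\zeta \frac{f(\kappa s)}{f(\kappa)}\,ds .
$$
By (2.1), replacing $f(\kappa s)/f(\kappa)$ with $e^{-\lambda(1-s)}$ costs $o(\lambda^{-\xi-1})$. The range $s<0$ then contributes $O(e^{-\lambda})$. On the remaining range, set $z=\lambda(1-s)$. Dominated convergence gives
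$$
\lambda^{\xi+1}J(\xi,\zeta)=\int_0^\lambda z^\xi\Big(2-\frac z\lambda\Big)^\zeta e^{-z}\,dz+o(1)\to2^\zeta\,\Gamma(\xi+1).
$$
Hence $c_nf(\kappa)=1/J(a,a)=O(\lambda^{(p-1)/2})$ and, for $j,k\ge0$,
$$
\lambda^j\,{\rm E}[(1-u)^j(1+u)^k]=\frac{\lambda^jJ(a+j,a+k)}{J(a,a)}\to\frac{2^k\,\Gamma(a+1+j)}{\Gamma(a+1)} .
$$
Since $\|\mathbf Y\|^2=\lambda(1-u^2)$, the choices $(j,k)=(1,0),(1,1),(2,2)$ yield ${\rm E}[u]\to1$, ${\rm E}\|\mathbf Y\|^2\to p-1$ and ${\rm E}\|\mathbf Y\|^4=O(1)$. The other moment claims follow because $\mathbf S$ is independent of $u$, with mean zero and covariance $\boldsymbol\Gamma_{\boldsymbol\theta}/(p-1)$. Lyapunov's central limit theorem then applies to $\boldsymbol\Delta_n$. $\square$

### A.2. Proof of Theorem 3.1

(i) We have the orthogonal decomposition $\bar{\mathbf X}=\bar u\,\boldsymbol\theta+\nu\boldsymbol\Delta_n$, where $\bar u:=n^{-1}\sum_iu_i$ satisfies ${\rm E}|1-\bar u|=1-{\rm E}[u]\to0$. On the event $\bar u>0$,
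$$
\hat{\boldsymbol\theta}_n=\frac{\boldsymbol\theta+\nu\boldsymbol\Delta_n/\bar u}{(1+\nu^2\|\boldsymbol\Delta_n\|^2/\bar u^2)^{1/2}}=\boldsymbol\theta+\nu\boldsymbol\Delta_n+o_{\rm P}(\nu).
$$
The chi-square limits follow from $1-(\boldsymbol\theta'\hat{\boldsymbol\theta}_n)^2=\|\boldsymbol\Gamma_{\boldsymbol\theta}\hat{\boldsymbol\theta}_n\|^2$ and $2(1-\boldsymbol\theta'\hat{\boldsymbol\theta}_n)=\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta\|^2$.

(ii) Chebyshev's inequality gives $\lambda\sigma_n^2(\boldsymbol\theta)=n^{-1}\sum_i\|\mathbf Y_i\|^2=p-1+o_{\rm P}(1)$. Being the root mean square of the $\|\boldsymbol\Gamma_{\boldsymbol\vartheta}\mathbf X_i\|$, the quantity $\sigma_n(\boldsymbol\vartheta)$ is $2$-Lipschitz in $\boldsymbol\vartheta$. Since $\sqrt\lambda\,\nu\to0$, the same limit holds at any unit vectors $\boldsymbol\vartheta_n=\boldsymbol\theta+O_{\rm P}(\nu)$, in particular at $\hat{\boldsymbol\theta}_n$ and $\boldsymbol\theta_n$.

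(iii) Applying $\mathbf O_n$ shows that the law of $(W_n,S_n)(\boldsymbol\theta)$ under ${\rm P}^{(n)}_{\boldsymbol\theta_n}$ is that of $(W_n,S_n)(\boldsymbol\theta_n)$ under ${\rm P}^{(n)}_{\boldsymbol\theta}$. By (2.2), $\boldsymbol\tau'\boldsymbol\theta=0$. Thus, under ${\rm P}^{(n)}_{\boldsymbol\theta}$,
$$
\nu^{-1}\boldsymbol\Gamma_{\boldsymbol\theta_n}\bar{\mathbf X}=\boldsymbol\Gamma_{\boldsymbol\theta_n}(\boldsymbol\Delta_n-\bar u\,\boldsymbol\tau_n)=\boldsymbol\Delta_n-\boldsymbol\tau+o_{\rm P}(1).
$$
As $\lambda\sigma_n^2(\boldsymbol\theta_n)\to p-1$ and $\boldsymbol\theta_n'\hat{\boldsymbol\theta}_n\to1$ in probability, both statistics equal $\|\boldsymbol\Delta_n-\boldsymbol\tau\|^2+o_{\rm P}(1)$. $\square$

### A.3. Proof of Theorem 4.1

Consider the log-likelihood ratio of one observation in the FvML model with concentration $\lambda$. By (2.2), it is
$$
y_i:=\lambda(\boldsymbol\theta_n-\boldsymbol\theta)'\mathbf X_i=\frac{\boldsymbol\tau_n'\mathbf Y_i}{\sqrt n}-\frac{t^2u_i}{2n}.
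$$
Lemma 2.1 and (2.2) give
$$
n{\rm E}[y]=-\tfrac12t^2+o(1),\qquad n{\rm E}[y^2]=t^2+o(1),\qquad n{\rm E}|y|^3=o(1).\tag{A.1}
$$
Since ${\rm E}|1-u|\to0$, (4.3) is equivalent to ${\rm E}|\Lambda_n-\sum_iy_i|\to0$. Taking expectations shows that (4.3) implies (4.4). Two implications remain.

**(4.4) implies (4.3).** Let $m(x):=1-x+x^2/2$, so that $m\ge\frac12$. The derivative of $x+\log m(x)$ is $x^2/(2m(x))\in[0,x^2]$, hence $|x+\log m(x)|\le|x|^3$ on $\mathbb R$. By (A.1),
$$
R_n:=\Lambda_n+\sum_{i=1}^n\log m(y_i)\quad\text{satisfies}\quad{\rm E}\Big|R_n-\Big(\Lambda_n-\sum_{i=1}^ny_i\Big)\Big|\to0.\tag{A.2}
$$
In particular, ${\rm E}[R_n]=\frac12t^2-K_n+o(1)$.

The factor $e^{\Lambda_n}$ changes the measure to ${\rm P}^{(n)}_{\boldsymbol\theta_n}$. The reflection $\mathbf O_n$ changes it back, and turns $y$ into $-y$. Using (A.1) again,
$$
{\rm E}[e^{R_n}]=\big({\rm E}_{\boldsymbol\theta_n}[m(y)]\big)^n=\big(1+{\rm E}[y]+\tfrac12{\rm E}[y^2]\big)^n=\big(1+o(1/n)\big)^n\to1 .
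$$
Therefore,
$$
0\le{\rm E}\big[e^{R_n}-1-R_n\big]=K_n-\tfrac12t^2+o(1),\tag{A.3}
$$
which tends to zero under (4.4). For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that $|x|\le\varepsilon+C_\varepsilon(e^x-1-x)$ on $\mathbb R$. Thus ${\rm E}|R_n|\to0$, and (A.2) yields (4.3).

**(4.2) implies (4.4).** Let $h:=\kappa(\boldsymbol\theta_n-\boldsymbol\theta)'\mathbf X$. By (2.2), the law of $h$ given $u=s$ is that of $h_n^\pm(s,w)$, with $w\sim G_p$ and an independent fair sign. Averaging (4.2) over the sign and multiplying by $nc_nf(\kappa)=O(n\lambda^{(p-1)/2})$ gives $n{\rm E}|\rho(\kappa u,h)|\to0$. In particular, $h\varphi_f(\kappa u)$ is integrable, because $\log f$ is bounded on $[-\kappa,\kappa]$. Since ${\rm E}[h\,|\,u]=-t^2\kappa u/(2n\lambda)$,
$$
K_n=-n{\rm E}[h\varphi_f(\kappa u)]+o(1)=\frac{t^2}{2}\,\frac{{\rm E}[\psi(\kappa u)]}{\lambda}+o(1).
$$

Now $\psi\le0$ on $(-\infty,0]$ and $\psi\le\lambda$ on $(M,\kappa]$, so only the range $0<\kappa u\le M$ needs attention. The density of $u$ is bounded on $[0,\frac12]$ uniformly in $n$, since monotonicity gives $c_nf(\kappa/2)\int_{1/2}^1(1-s^2)^a\,ds\le1$. Monotonicity also gives $\int_0^M\psi\le M\log(f(M)/f(0))<\infty$. Hence
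$$
{\rm E}[\psi(\kappa u)]\le\lambda+\frac C\kappa\int_0^M\psi(z)\,dz=\lambda+o(1),
$$
which proves (4.4). $\square$

### A.4. Proof of Proposition 4.1

Here $\lambda=b\kappa^b$ and $f_b(\kappa s)/f_b(\kappa)=e^{-\lambda(1-s)g(s)}$, where $g(s):=(1-s^b)/(b(1-s))$ extends to a positive continuous function on $[-1,1]$ with $g(1)=1$. In (2.1), the range $s<0$ is exponentially small in $\lambda$. The remaining range, multiplied by $\lambda^{\xi+1}$, gives
$$
\int_0^\lambda z^\xi(2-z/\lambda)^\zeta\,\big|e^{-zg(1-z/\lambda)}-e^{-z}\big|\,dz,
$$
which tends to zero by dominated convergence. The other requirements are immediate, so $f_b\in\mathcal F$.

Let $q_0$ and $q_1$ be the densities of one observation at locations $\boldsymbol\theta$ and $\boldsymbol\theta_n$. Write $u=\mathbf x'\boldsymbol\theta$ and $\tilde u=\mathbf x'\boldsymbol\theta_n$, so that $\ell:=\log(q_1/q_0)=\kappa^b(\tilde u^b-u^b)$ and $y=\lambda(\tilde u-u)$. The reflection $\mathbf O_n$ and (A.1) give
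$$
K_n=\frac n2\int(q_1-q_0)\,\ell,\qquad \frac n2\int(q_1-q_0)\,y=-n{\rm E}[y]=\frac{t^2}2+o(1),
$$
and both integrands are nonnegative. Fix $\eta\in(0,\frac12)$. For large $n$, we have $|\tilde u-u|\le t\nu\le\eta/2$. We split the integral for $K_n$ into three regions.

*The cap $u>1-\eta$.* The mean value theorem gives $|\ell|\le|y|/(1-2\eta)$. This region thus contributes at most $t^2/(2-4\eta)+o(1)$.

*The region $u\le1-\eta$, $|u|>\eta$.* On the whole sphere, Lemma 2.1 gives
$$
(q_1-q_0)\ell\le\max(q_0,q_1)\,\ell^2\le C\lambda^{(p+3)/2}e^{-\kappa^b\{1-\max(u,\tilde u)^b\}}(\tilde u^b-u^b)^2.\tag{A.4}
$$
In this region, $\max(u,\tilde u)\le1-\eta/2$ and $n(\tilde u^b-u^b)^2\le Cn\nu^2=C/\lambda$. Its contribution is therefore $o(1)$.

*The band $|u|\le\eta$.* Take $\gamma\in(0,1]$ with $\gamma<b+\frac12$. Then
$$
|\tilde u^b-u^b|\le C|\tilde u-u|^\gamma\,|u|^{-\max(\gamma-b,\,0)} .
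$$
For $\gamma\le b$, this is Hölder continuity on $[-1,1]$. For $\gamma>b$, it follows by taking $z=\tilde u/u$ in the bounded ratio $|z^b-1|/|z-1|^\gamma$. The power of $|u|$ is square integrable over the band, so by (A.4) the contribution is at most
$$
Cn^{1-\gamma}\lambda^{(p+3)/2}e^{-\{1-(2\eta)^b\}\kappa^b}.
$$
If $b>\frac12$, choose $\gamma=1$. Otherwise, the assumption allows us to choose $\gamma$ with $1-\gamma<\liminf\kappa^b/\log n$. In both cases, the bound is $o(1)$ for all small enough $\eta$.

Adding the three contributions and letting $\eta\downarrow0$ proves (4.4). $\square$
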